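\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Concentration of measure and isoperimetry for vertex properties of random graphs with independent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Give each vertex $v$ of a random graph with independent edges a label $Y_v\in\{0,\ldots,q-1\}$ which is an arbitrary function of the edges at $v$, for instance the indicator that $v$ is isolated. We prove that if changing the label of $v$ changes a function $F$ by at most $c_v$, then
\[
P\big(F(Y)-EF(Y)\ge t\big)\le \exp\left(-\frac{t^2}{C\log q\,\sum_v c_v^2}\right)\quad\mbox{for all $t>0$,}
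\]
with $C$ an absolute constant, whatever the number of vertices and the edge probabilities. A Bernstein form holds as well. More generally, let $\pi$ be the law of $n$ labels which are functions of independent inputs, each input being read by at most $k$ labels. We prove the isoperimetric inequality $I(\pi(A))\le\sum_{y\in\partial A}I(\pi(y))$, where $I$ is the Gaussian isoperimetric function and $\partial A$ consists of the points from which $A$ can be left by changing the labels that read one input. For equal $c_v$ we also obtain tail bounds whose variance terms have the optimal order in $k$ and $q$. For unequal $c_v$ the displayed inequality fails when $k=4$.
\end{abstract}
{\renewcommand{\thefootnote}{}
\footnotetext{2020 {\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05, 05C80.}
\footnotetext{{\em Keywords}: Concentration of measure; isoperimetry; graph degree; read-$k$ families; entropy}}

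\section{Introduction and main results}

Let ${\cal V}=\{1,\ldots,n\}$, and attach independent random variables $X_{uv}=X_{vu}$, with arbitrary distributions, to the pairs of distinct vertices. When these are Bernoulli variables they are the edge indicators of a random graph $K$, which is the Erd\H{o}s-R\'enyi graph if they have a common mean. Fix an integer $q\ge2$ and give each vertex a label
\begin{equation}\label{labels}
Y_v=f_v(X_{vw},\,w\ne v)\in\Sigma=\{0,1,\ldots,q-1\},
\end{equation}
where the $f_v$ are any measurable functions. The label may record whether $v$ is isolated, whether it has a given degree, the parity of its degree, or any other property of the edges at $v$. We study concentration of measure for the vector $Y=(Y_v,v\in{\cal V})$, that is, tail bounds valid for every $F:\Sigma^n\to\mathbb{R}$ with
\begin{equation}\label{bd}
|F(y)-F(y')|\le d_c(y,y')=\sum_{v\in{\cal V}}c_v1(y_v\ne y'_v)\quad\mbox{for all $y,y'\in\Sigma^n$.}
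\end{equation}
Here the $c_v$ are nonnegative and not all zero. When they all equal one we call $F$ Lipschitz.

Much is known when $F$ is a sum. \cite{ggr} bounded both tails of the number of isolated vertices in the Erd\H{o}s-R\'enyi graph by a size bias coupling. Their coupling is unbounded, because altering the edges at one vertex can alter the labels of all its neighbors, and they expected that such situations would have to be treated one at a time. \cite{bgi} later found bounded couplings for weighted degree counts, and \cite{cgj} and \cite{brw} gave results that relax boundedness. For sums of arbitrary labels, Chernoff bounds follow from the generalized H\"older inequality of \cite{finner}; see \cite{glss}, and \cite{ssv} for recent developments.

These results do not cover a general $F$. For independent labels there is the bounded differences inequality of \cite{mcd}, with bound $\exp(-2t^2/\sum c_v^2)$. The closest result we know for the labels (\ref{labels}) is Corollary 2.1 of \cite{paulin}, which gives $\exp(-t^2/(\Delta\sum c_v^2))$ when each label depends on at most $\Delta$ edge variables. In the Erd\H{o}s-R\'enyi graph $\Delta=n-1$, so for Lipschitz $F$ this bound does not tend to zero for any $t\le n$. Variance sensitive inequalities applied to the edges, as in \cite{warnke}, essentially replace $\Delta$ by the mean degree, and \cite{zhang} treats dependence along a forest. Our first result removes all dependence on the graph.

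\begin{theorem}\label{thm-graph}
There is an absolute constant $C$ such that for all labels of the form (\ref{labels}), all $F$ satisfying (\ref{bd}) and all $t>0$,
\begin{equation}\label{graph-gauss}
P\big(F(Y)-EF(Y)\ge t\big)\le\exp\left(-\frac{t^2}{C\log q\,\sum_v c_v^2}\right)
\end{equation}
and
\begin{equation}\label{graph-bern}
P\big(F(Y)-EF(Y)\ge t\big)\le\exp\left(-\frac{t^2}{C\log q\,\big(\sum_v c_v^2P(Y_v\ne0)+t\max_v c_v\big)}\right).
\end{equation}
\end{theorem}

Left tail bounds follow on replacing $F$ by $-F$. The proof gives $C=12000$, a value we have not tried to optimize. The factor $\log q$ is necessary, by Theorem \ref{thm-sharp}. Taking $q=n$ covers functions of the entire degree sequence, and taking $q=2$ yields the following.

\begin{corollary}\label{cor-degree}
Let $K$ have independent edges with arbitrary probabilities, let ${\cal V}_d$ be its set of vertices of degree $d$, and let $\mu$ and $\sigma^2$ be the mean and variance of $|{\cal V}_d|$. If the set function $f$ changes by at most one when a vertex is added to its argument, then for an absolute constant $C'$ and all $t>0$,
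\[
P\big(|f({\cal V}_d)-Ef({\cal V}_d)|\ge t\big)\le2\exp\left(-\frac{t^2}{C'\min(n,\mu+t)}\right).
\]
When $d=0$ the same holds with $\sigma^2$ in place of $\mu$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm-graph} to $Y_v=1(v\in{\cal V}_d)$. When $d=0$ these indicators are decreasing functions of the edges, so $\sum_v\Var Y_v\le\sigma^2$ by the inequality of \cite{harris}. After exchanging the labels $0$ and $1$ at each vertex where $1$ is the more likely, $P(Y_v\ne0)\le2\Var Y_v$.
\end{proof}

Hence every Lipschitz function of the set of isolated vertices concentrates on the scale of the standard deviation of their number. Examples are the chromatic number or matching number of the subgraph which this set induces in a fixed graph, its rank in a matroid, and its maximal discrepancy over any family of sets. For the number itself the earlier bounds have better constants.

Our other results hold in a wider setting. Let $X_1,\ldots,X_N$ be independent, let $R_1,\ldots,R_N\subset{\cal V}$ have at most $k$ elements each, and let $Y_v\in\Sigma$ be a function of $(X_i:v\in R_i)$. As in \cite{glss}, $Y$ is then called a read-$k$ family. We take $k\ge2$ throughout. For $n\ge2$ the read-$2$ families are exactly the labels (\ref{labels}), and larger $k$ corresponds to hypergraphs. Nothing is assumed about $N$, or about the number of inputs on which a label depends.

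Call $y,y'\in\Sigma^n$ neighbors if they agree outside some $R_i$. Let $\partial A$ be the set of points of $A\subset\Sigma^n$ having a neighbor outside $A$, and let $\nabla f(y)$ be the maximum of $(f(y)-f(y'))_+$ over the neighbors $y'$ of $y$. The Gaussian isoperimetric function is $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$, where $\Phi$ is the standard normal distribution function. It satisfies $I''=-1/I$. By concavity $I(\pi(A))\le\sum_{y\in A}I(\pi(y))$ for every probability measure $\pi$. For the law of a read-$k$ family only the boundary terms are needed.

\begin{theorem}\label{thm-iso}
Let $\pi$ be the law of a read-$k$ family with values in $\Sigma^n$. Then for all $A\subset\Sigma^n$,
\begin{equation}\label{iso}
I(\pi(A))\le\sum_{y\in\partial A}I(\pi(y)),
\end{equation}
and for all $f:\Sigma^n\to[0,\infty)$,
\begin{equation}\label{lsi}
\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2)\le4\sum_y\nabla f(y)^2\,\pi(y)\log\frac1{\pi(y)}.
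\end{equation}
\end{theorem}

Equality holds in (\ref{iso}) when $A$ is a single point. For large sets it gives the following.

\begin{corollary}\label{cor-harper}
If $\pi$ is as in Theorem \ref{thm-iso} and $\pi(A)=a\in(0,1)$, then
\[
\pi(\partial A)\ge\frac{I(a)}{2\sqrt{n\log q+\log(1/I(a))}}.
\]
\end{corollary}

\begin{proof}
For standard normal $Z$ and $x=P(Z>z)$ we have $I(x)/x=E(Z|Z>z)$. Jensen's inequality gives $e^{\theta I(x)/x}\le e^{\theta^2/2}/x$ for all $\theta$, and so $I(x)\le x\sqrt{2\log(1/x)}$. With $M=q^n$ and $\beta=\pi(\partial A)$, (\ref{iso}) and concavity yield
\[
I(a)\le MI(\beta/M)\le\beta\sqrt{2\log(M/\beta)}.
\]
The right side increases in $\beta\in(0,1]$. With $L=\log(M/I(a))>1$, it is at most $I(a)$ at $\beta=I(a)/(2\sqrt L)$, since $2\sqrt L\le e^L$.
\end{proof}

For binary labels, then, any set of probability one half has a boundary of probability at least a constant times $n^{-1/2}$. This is the order found by \cite{harper} for independent fair bits. We turn next to tail bounds for general $k$. Write $H$ for Shannon entropy, with natural logarithms, and set
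\[
\Lambda=\log(700kq).
\]

\begin{theorem}\label{thm-readk}
Let $Y$ be a read-$k$ family with values in $\Sigma^n$, let $\mu=\sum_vP(Y_v\ne0)$, and let $F$ be Lipschitz. Then $\Var F(Y)\le k^2\min\{H(Y)/2,\,2\Lambda\mu\}$, and for all $t>0$,
\begin{equation}\label{readk-ent}
P\big(F(Y)-EF(Y)\ge t\big)\le\exp\left(-\frac{t^2}{k^2(H(Y)+3t\log q)}\right)
\end{equation}
and
\begin{equation}\label{readk-bern}
P\big(F(Y)-EF(Y)\ge t\big)\le\exp\left(-\frac{t^2}{4k^2\Lambda(\mu+5t)}\right).
\end{equation}
\end{theorem}

As $H(Y)\le n\log q$ and the probability vanishes for $t>n$, (\ref{readk-ent}) implies the Gaussian bound $\exp(-t^2/(4k^2n\log q))$. For sums, the loss relative to independence is only a factor $k$. The next theorem shows that for Lipschitz functions the factors $k^2\log q$ and $k^2\Lambda$, multiplying $n$ and $\mu$ respectively, have the correct order. It also shows that unequal weights cannot be allowed for general $k$.

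\begin{theorem}\label{thm-sharp}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $k,q\ge2$ there are read-$k$ families with arbitrarily large $n$, and Lipschitz functions $F$, with $\Var F(Y)\ge c_0k^2n\log q$.
\item[(ii)] For all $k\ge2$ there are binary read-$k$ families with arbitrarily large $\mu$, and Lipschitz functions $F$, with $\Var F(Y)\ge c_0k^2\mu\log k$.
\item[(iii)] The ratio $\Var F(Y)/\sum_vc_v^2$ is unbounded over binary read-$4$ families, weights $c_v$, and functions $F$ satisfying (\ref{bd}).
\end{enumerate}
\end{theorem}

We do not decide whether (\ref{graph-gauss}) holds for $k=3$, or whether for graphs it can be strengthened to Talagrand's convex distance inequality with a constant depending only on $q$.

The proofs follow the conditional law of $Y$ as the inputs are revealed. Revealing $X_i$ leaves the law of the labels outside $R_i$ unchanged. The conditional mean of a Lipschitz function therefore moves by at most $k$ times the total variation distance between the old and new laws. The squares of these distances are paid for by the decrease in the entropy of $Y$, which starts at no more than $n\log q$, however many inputs there are. Controlling a martingale of probability measures by its entropy is a known device; see \cite{neyman} and \cite{eldan}. We use it through special concave functions in the manner of \cite{burkholder}. The use of the equation $I''=-1/I$ comes from \cite{bobkov} and, for martingales, from \cite{bm}.

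To state our main tool, let $S\subset{\cal V}$, let ${\cal Z}$ be a finite set, and consider probability measures $\nu$ on the set ${\cal Z}\times\Sigma^S$ of pairs $(z,y)$. A signed measure $h=s\nu$ is a \emph{local direction} at $\nu$ if
\begin{equation}\label{local}
E_\nu(s\,|\,z,y_{S\setminus R})=0\quad\mbox{for some $R\subset S$ with $|R|\le k$.}
\end{equation}
We write $\|h\|_1=E_\nu|s|$. A \emph{majorant} of a function $U$ at $\nu$ in the direction $h$ is a $C^2$ function $\psi$, defined near zero, with $\psi(\tau)\ge U(\nu+\tau h)$ and $\psi(0)=U(\nu)$. A continuous nonnegative function $U$ of $\nu$ is a \emph{potential with constant $b$} if, at every $\nu$ and in every local direction $h$, it has a majorant for which $Q=-\psi''(0)$ is nonnegative and
\begin{equation}\label{potential}
\|h\|_1\le\sqrt Q\quad\mbox{and}\quad|\psi'(0)|\le b\sqrt Q.
\end{equation}

\begin{proposition}\label{prop-pot}
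(i) The conditional entropy $H_\nu(y|z)$ is a potential with constant $\frac32k\log q$.

(ii) With $\ell_j=\log(16^{j+1}ekq)$, the function
\[
U(\nu)=\sum_{j=0}^\infty2^{1-j}\min_{L\subset S}\Big\{H_\nu(y|z,y_L)+\ell_j\sum_{v\in L}\nu(y_v\ne0)\Big\}
\]
is a potential with constant $10k\Lambda$, and $U(\nu)\le4\Lambda\sum_{v\in S}\nu(y_v\ne0)$.
\end{proposition}

When nonzero labels are rare the entropy can be of order $\mu\log(n/\mu)$. The second potential avoids this logarithm by conditioning on the rare labels, at a price linear in their probabilities.

\section{Proof of Proposition \ref{prop-pot}}

Fix $\nu$, $h=s\nu$ and $R$ as in (\ref{local}). In this section $E$ is expectation under $\nu$, and $m_v=\nu(y_v\ne0)$. For $L\subset S$ let $H_L(\tau)$ be the entropy of $(z,y_L)$ under $\nu+\tau h$, and set
\[
s_L=E(s|z,y_L)\quad\mbox{and}\quad J_L=-\log\nu(y_{L\cap R}\,|\,z,y_{L\setminus R}).
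\]
The law of $(z,y_L)$ under $\nu+\tau h$ has density $1+\tau s_L$ with respect to its law under $\nu$. So $H_L$ is smooth near zero, with
\begin{equation}\label{derivs}
H_L'(0)=-E\big(s\log\nu(z,y_L)\big)=E(sJ_L)\quad\mbox{and}\quad H_L''(0)=-Es_L^2,
\end{equation}
where we used that $s$ is orthogonal to functions of $(z,y_{S\setminus R})$. Since $y_{L\cap R}$ takes at most $q^k$ values,
\begin{equation}\label{Jtail}
J_L\ge0\quad\mbox{and}\quad\nu(J_L>k\log q+x)\le e^{-x}\quad\mbox{for $x\ge0$.}
\end{equation}

For (i) take $\psi=H_S-H_\emptyset$. As $s_\emptyset=0$, we have $Q=Es^2\ge\|h\|_1^2$. Let $a=k\log q$, so that $a\ge\log4$. By (\ref{Jtail}), $|J_S-a/2|$ is stochastically dominated by $a/2$ plus a standard exponential variable. Hence
\[
\psi'(0)^2=\big(Es(J_S-a/2)\big)^2\le(a^2/4+a+2)Q\le\tfrac94a^2Q.
\]

For (ii), note that
\begin{equation}\label{ellsum}
\sum_{j\ge0}2^{1-j}\ell_j=4\log(256ekq)\le4\Lambda.
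\end{equation}
The choice $L=S$ gives the stated bound on $U$. The choice $L=\emptyset$ bounds each minimum by $|S|\log q$, so the series converges uniformly and $U$ is continuous. Let $L_j$ attain the $j$th minimum at $\nu$, and put
\[
\psi(\tau)=\sum_{j\ge0}2^{1-j}\Big\{H_S(\tau)-H_{L_j}(\tau)+\ell_j\sum_{v\in L_j}(\nu+\tau h)(y_v\ne0)\Big\}.
\]
As $S$ has finitely many subsets, $\psi$ is a finite linear combination of smooth functions. It is a majorant of $U$, and by (\ref{derivs}),
\[
Q=\sum_{j\ge0}2^{1-j}Q_j\quad\mbox{where}\quad Q_j=E(s-s_{L_j})^2.
\]

We first show that the labels in $L_j$ are rarely nonzero. Removing $v$ from $L_j$ cannot decrease the quantity being minimized, so
\[
\ell_jm_v\le H_\nu(y_v|z,y_{L_j\setminus\{v\}})\le H_\nu(y_v)\le m_v\log(eq/m_v).
\]
Thus $m_v\le16^{-j-1}/k$ for $v\in L_j$, and the event $G_j=\{y_v\ne0\mbox{ for some }v\in L_j\cap R\}$ has $\nu(G_j)\le16^{-j-1}$.

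Now define
\[
a_j=\max\{E(|s|1_G):\nu(G)\le16^{-j}\}.
\]
Given $(z,y_{L_j\setminus R})$, the variable $s_{L_j}$ has mean zero by (\ref{local}), and it is constant on the complement of $G_j$. That complement therefore contributes no more to $E|s_{L_j}|$ than $G_j$ does. As $G_j$ is determined by $y_{L_j}$,
\[
E|s_{L_j}|\le2E(|s_{L_j}|1_{G_j})\le2E(|s|1_{G_j})\le2a_{j+1}.
\]
Writing $s=(s-s_{L_j})+s_{L_j}$ and applying the Cauchy-Schwarz inequality to the first term, we obtain $a_j\le4^{-j}\sqrt{Q_j}+2a_{j+1}$. The space is finite, so $a_j=0$ for large $j$. Iterating, and using Cauchy-Schwarz again,
\begin{equation}\label{aj}
2^ja_j\le\sum_{i\ge j}2^{-i}\sqrt{Q_i}\le\sqrt Q\quad\mbox{for all $j\ge0$.}
\end{equation}
The case $j=0$ is the first inequality in (\ref{potential}).

For the second, (\ref{Jtail}) and (\ref{aj}) give, for every $L$,
\[
E(|s|J_L)=\int_0^\infty E\big(|s|1(J_L>x)\big)dx\le a_0k\log q+\log16\sum_{j\ge0}a_j\le(k\log q+\log256)\sqrt Q\le k\Lambda\sqrt Q.
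\]
Moreover $h(y_v\ne0)$ vanishes for $v\notin R$, and is at most $a_0/2$ in absolute value for $v\in R$. By (\ref{derivs}) and (\ref{ellsum}),
\[
|\psi'(0)|\le\sum_{j\ge0}2^{1-j}\big(2k\Lambda+k\ell_j/2\big)\sqrt Q\le10k\Lambda\sqrt Q,
\]
which completes the proof. \qed

\section{Proofs of Theorems \ref{thm-graph} and \ref{thm-readk}}

Here and in the next section we assume that each input takes finitely many values. This loses no generality. Events in a product space can be approximated by finite unions of rectangles, so $Y$ is a limit in probability of families which have the same sets $R_i$ and depend on finite valued functions of the inputs. The inequalities in Theorems \ref{thm-graph}--\ref{thm-readk} involve only the law of $Y$ on a finite set, and they pass to the limit, the tail bounds being applied at $t'<t$ with $t'\uparrow t$.

We begin with a standard criterion.

\begin{lemma}\label{lem-concave}
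Let $\Psi$ be continuous on the simplex of probability measures on a finite set. Suppose that whenever $p\pm\eta$ both lie in the simplex, $\Psi$ has a majorant at $p$ in the direction $\eta$ with nonpositive second derivative at zero. Then $\Psi$ is concave.
\end{lemma}

\begin{proof}
Otherwise the restriction $f(\tau)$, $\tau\in[0,1]$, of $\Psi$ to some segment falls below its chord $r(\tau)$. For small $\epsilon>0$, the function $f(\tau)-r(\tau)+\epsilon\tau(1-\tau)$ then has an interior minimum. This remains a local minimum when $f$ is replaced by its majorant at that point, yet the second derivative there is at most $-2\epsilon$.
\end{proof}

The next lemma describes the effect of revealing one input. A function $g$ on a finite set ${\cal X}$, whose values may be numbers or measures, is extended to signed measures by $g(\eta)=\sum_x\eta(x)g(x)$. We identify points with point masses.

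\begin{lemma}\label{lem-step}
For $l$ in a finite nonempty set, let $U_l$ be a potential with constant $b$ for measures on ${\cal Z}_l\times\Sigma^{S_l}$. Let $\rho_l(x)$, $x\in{\cal X}$, be probability measures on this space which give the same law to $(z,y_{S_l\setminus R})$, where $|R|\le k$. Let $\gamma_l\ge0$ and $w=(\sum_l\gamma_l)^{1/2}$, and suppose that $g:{\cal X}\to\mathbb{R}$ satisfies
\begin{equation}\label{gcond}
|g(\eta)|\le\frac w2\|\rho_l(\eta)\|_1\quad\mbox{for all $l$ and all $\eta$ of total mass zero.}
\end{equation}
If $\theta,\lambda\ge0$ and $\theta/2+bw\lambda^2\le\lambda$, then
\[
\Psi(p)=\exp\Big(\theta g(p)+\lambda^2\sum_l\gamma_lU_l(\rho_l(p))\Big)
\]
satisfies $\sum_xp(x)\Psi(x)\le\Psi(p)$ for every probability measure $p$ on ${\cal X}$.
\end{lemma}

\begin{proof}
Let $p\pm\eta$ be probability measures. Then $|\rho_l(\eta)|\le\rho_l(p)$ pointwise, and $\rho_l(\eta)$ is a local direction at $\rho_l(p)$. Take majorants $\psi_l$ as in (\ref{potential}), with $Q_l=-\psi_l''(0)$, and let $Q=\sum_l\gamma_lQ_l$. By (\ref{gcond}), (\ref{potential}) and Cauchy-Schwarz,
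\[
g(\eta)^2\le\frac{w^2}4\min_lQ_l\le\frac Q4\quad\mbox{and}\quad\Big|\sum_l\gamma_l\psi_l'(0)\Big|\le bw\sqrt Q.
\]
The majorant $\exp(\theta g(p+\tau\eta)+\lambda^2\sum_l\gamma_l\psi_l(\tau))$ of $\Psi$ thus has second derivative at zero at most
\[
\Psi(p)\,Q\big((\theta/2+bw\lambda^2)^2-\lambda^2\big)\le0.
\]
Now apply Lemma \ref{lem-concave} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-readk}]
Let $U$ be a potential with constant $b$, for $S={\cal V}$ and ${\cal Z}$ a single point. Let $\pi_i$ be the conditional law of $Y$ given $X_1,\ldots,X_i$, and $\pi=\pi_0$. With $X_1,\ldots,X_{i-1}$ fixed, write $\pi_i=\rho(X_i)$. The measures $\rho(x)$ average to $\pi_{i-1}$, and all give the same law to the labels outside $R_i$.

If $\eta$ has mass zero, then $\rho(\eta)$ has mass zero on each class of points agreeing outside $R_i$. On such a class $F$ is within $k/2$ of a constant. So $g(x)=\int F\,d\rho(x)$ satisfies (\ref{gcond}) with a single index $l$ and $w=k$. By Lemma \ref{lem-step}, $\exp(\theta\pi_i(F)+\lambda^2k^2U(\pi_i))$ is a supermartingale when $0\le\lambda\le1/(bk)$ and $\theta=2(\lambda-bk\lambda^2)$. Since $U\ge0$,
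\[
Ee^{\theta(F(Y)-EF(Y))}\le\exp\big(\lambda^2k^2U(\pi)\big).
\]
Letting $\lambda\to0$ gives $\Var F(Y)\le k^2U(\pi)/2$. Markov's inequality with $\lambda=t/(k^2U(\pi)+2bkt)$ gives
\[
P\big(F(Y)-EF(Y)\ge t\big)\le\exp\left(-\frac{t^2}{k^2U(\pi)+2bkt}\right).
\]
The two potentials of Proposition \ref{prop-pot} now yield all the claims.
\end{proof}

With unequal weights, the argument just given would charge each edge the weight of its heavier endpoint. For graphs we can instead erase the label of the heavier endpoint while its edges are revealed. We pay for this once per vertex, and each edge is then charged only the weight of its lighter endpoint.

\begin{proof}[Proof of Theorem \ref{thm-graph}]
Here $k=2$, so $6\le\Lambda=\log(1400q)\le12\log q$. Number the vertices so that $c_1\ge\cdots\ge c_n$, and set
\[
c_{n+1}=0,\qquad\gamma_l=c_l^2-c_{l+1}^2\qquad\mbox{and}\qquad W=\sum_vc_v^2P(Y_v\ne0).
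\]
Reveal the variables $X_e$, for $e=uv$ with $u<v$, in lexicographic order. Let ${\cal F}_{e-}$ and ${\cal F}_e$ be the $\sigma$-fields just before and just after $X_e$ is revealed. Let ${\cal G}_u$ be generated by the variables with an endpoint in $\{1,\ldots,u\}$; it determines $Y_1,\ldots,Y_u$.

Let $F_u$ be the value of $F$ at the vector obtained from $Y$ by setting its $u$th coordinate to zero, and put
\[
\xi_u=E(F(Y)-F_u|{\cal G}_u)\quad\mbox{and}\quad D_{uv}=E(F_u|{\cal F}_{uv})-E(F_u|{\cal F}_{uv-}).
\]
As $\sum_{v>u}D_{uv}=E(F_u|{\cal G}_u)-E(F_u|{\cal G}_{u-1})$, we have
\begin{equation}\label{split}
F(Y)-EF(Y)=M_1+M_2\quad\mbox{where}\quad M_1=\sum_{u<v}D_{uv},\quad M_2=\sum_u\big(\xi_u-E(\xi_u|{\cal G}_{u-1})\big).
\end{equation}

We first bound $M_1$. For $l=1,\ldots,n$ let $S_l=\{1,\ldots,l\}$ and $Z_l=(X_{ij}:i<j,\ j>l)$. Let $U_l$ be the potential of Proposition \ref{prop-pot}(ii) for $S=S_l$ and ${\cal Z}$ the range of $Z_l$; its constant is $b=20\Lambda$. Let $\rho_{l,e}$ be the conditional law of $(Z_l,Y_1,\ldots,Y_l)$ given \emph{only} those $X_f$, $f\le e$, which have both endpoints in $S_l$. Then
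\[
V_e=\sum_l\gamma_lU_l(\rho_{l,e})
\]
is nonnegative and ${\cal F}_e$ measurable. Before anything is revealed its value is at most $4\Lambda\sum_l\gamma_l\sum_{v\le l}P(Y_v\ne0)=4\Lambda W$.

Fix $e=uv$ and the values of all earlier variables. For $l<v$ the measure $\rho_{l,e}$ does not change at this step. For $l\ge v$ write $\rho_{l,e}=\rho_l(X_e)$. The measures $\rho_l(x)$ average to the measure at the previous step, and they give the same law to all coordinates other than $y_u$ and $y_v$. Let $g(x)$ be the value of $E(F_u|{\cal F}_e)$ when $X_e=x$. We claim that for $\eta$ of mass zero,
\begin{equation}\label{claim}
|g(\eta)|\le\frac{c_v}2\|\rho_l(\eta)\|_1\quad\mbox{for all $l\ge v$.}
\end{equation}

Let $\kappa(x)$ be the conditional law of $(Y_{u+1},\ldots,Y_n)$ given the earlier variables and $X_e=x$. Since $Y_1,\ldots,Y_{u-1}$ are already determined, $F_u$ is a fixed function of this vector. Only its coordinate $Y_v$ depends on $X_e$, so $\kappa(\eta)$ has mass zero on each class of points agreeing outside $v$. On such a class $F_u$ is within $c_v/2$ of a constant. Hence $|g(\eta)|\le c_v\|\kappa(\eta)\|_1/2$.

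Now split $Z_l$ into the part $Z'$ with $i<u$ and the part $Z''$ with $i\ge u$. As $l\ge v$, the variables revealed up to and including $e$ are those in $Z'$ together with those conditioned on in $\rho_{l,e}$. The vector $(Z'',Y_{u+1},\ldots,Y_l)$ is a function of the variables outside $Z'$. By independence, its law under $\rho_l(x)$ is therefore also its conditional law given all earlier variables and $X_e=x$. The remaining labels $Y_{l+1},\ldots,Y_n$ are functions of $Z''$ and of the value of $Z'$ that has been fixed. So $\kappa(x)$ is the image of $\rho_l(x)$ under a map which does not depend on $x$. It follows that $\|\kappa(\eta)\|_1\le\|\rho_l(\eta)\|_1$, which proves (\ref{claim}).

Since $\sum_{l\ge v}\gamma_l=c_v^2$, Lemma \ref{lem-step} applies to the indices $l\ge v$, with $w=c_v\le c_1$ and $\lambda=\theta\le1/(40\Lambda c_1)$. It shows that $\exp(\theta\sum_{f\le e}D_f+\theta^2V_e)$ is a supermartingale, and so
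\begin{equation}\label{M1}
Ee^{\theta M_1}\le\exp(4\Lambda W\theta^2)\quad\mbox{for $0\le\theta\le1/(40\Lambda c_1)$.}
\end{equation}

To bound $M_2$, note that $|\xi_u|\le c_u1(Y_u\ne0)$, because $Y_u$ is ${\cal G}_u$ measurable. As $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have for $0\le\theta\le1/(2c_1)$ that
\[
E\big(e^{\theta\xi_u-\theta^2\xi_u^2}\,|\,{\cal G}_{u-1}\big)\le e^{\theta E(\xi_u|{\cal G}_{u-1})}.
\]
Iterating, with $T=\sum_uc_u^21(Y_u\ne0)$,
\begin{equation}\label{M2}
Ee^{\theta M_2-\theta^2T}\le1\quad\mbox{for $0\le\theta\le1/(2c_1)$.}
\end{equation}
Each edge variable is read by two labels, so the inequality of \cite{finner} gives $E\prod_v\phi_v(Y_v)\le\prod_v(E\phi_v(Y_v)^2)^{1/2}$ for all nonnegative functions $\phi_v$. Using $e^x-1\le2x$ on $[0,1]$, we obtain
\begin{equation}\label{T}
Ee^{\beta T}\le\prod_v\Big(1+P(Y_v\ne0)(e^{2\beta c_v^2}-1)\Big)^{1/2}\le e^{2\beta W}\quad\mbox{for $0\le\beta\le1/(2c_1^2)$.}
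\end{equation}

Combining (\ref{split}), (\ref{M1}), (\ref{M2}) and (\ref{T}) by H\"older's inequality, for $0\le\theta\le1/(120\Lambda c_1)$,
\begin{equation}\label{mgf}
Ee^{\theta(F(Y)-EF(Y))}\le\Big(Ee^{3\theta M_1}\;Ee^{3\theta M_2-9\theta^2T}\;Ee^{9\theta^2T}\Big)^{1/3}\le e^{(12\Lambda+6)W\theta^2}\le e^{13\Lambda W\theta^2}.
\end{equation}
For $\theta=t/(\Lambda(26W+120c_1t))$, Markov's inequality bounds the tail by $e^{-\theta t/2}$, proving (\ref{graph-bern}).

Finally, let $\theta>0$ be arbitrary and $B=\{v:120\Lambda\theta c_v>1\}$. Let $\tilde F$ be $F$ evaluated with the coordinates in $B$ set to zero. Then
\[
|F-\tilde F|\le\sum_{v\in B}c_v\le120\Lambda\theta\sum_{v\in B}c_v^2,
\]
while $\tilde F$ satisfies (\ref{bd}) with the weights $c_v1(v\notin B)$, and so obeys the bound (\ref{mgf}) for these weights at this $\theta$. Hence
\[
\log Ee^{\theta(F(Y)-EF(Y))}\le240\Lambda\theta^2\sum_vc_v^2\quad\mbox{for all $\theta>0$.}
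\]
The tail is thus at most $\exp(-t^2/(960\Lambda\sum_vc_v^2))$, proving (\ref{graph-gauss}).
\end{proof}

\section{Proof of Theorem \ref{thm-iso}}

Let $\Psi$ be a continuous function of a probability measure $\nu$ on $\Sigma^n$ which vanishes at point masses. Suppose it has a majorant with nonpositive second derivative at zero, at every $\nu$ and in every direction $h$ such that
\begin{equation}\label{adm}
|h|\le\nu,\quad\mbox{and for some $i$, $h$ has mass zero on each class of points agreeing outside $R_i$.}
\end{equation}
With $\pi_i$ and $\rho$ as in the proof of Theorem \ref{thm-readk}, Lemma \ref{lem-concave} shows that $p\mapsto\Psi(\rho(p))$ is concave. Hence $\Psi(\pi_i)$ is a supermartingale, and since $\pi_N$ is a point mass, $\Psi(\pi)\ge0$. We apply this to two choices of $\Psi$. In sums involving $h$, terms with $h(y)=0$ are omitted; the other terms have $0<\nu(y)<1$.

For (\ref{iso}) take
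\[
\Psi(\nu)=\min\{0,\,B(\nu)-I(\nu(A))\}\quad\mbox{where}\quad B(\nu)=\sum_{y\in\partial A}I(\nu(y)).
\]
Where $\Psi(\nu)=0$, the zero function is a majorant. Elsewhere $B(\nu)<I(\nu(A))$, so $0<\nu(A)<1$, and we use $\psi(\tau)=B(\nu+\tau h)-I(\nu(A)+\tau h(A))$. A class in (\ref{adm}) which is contained in $A$ contributes nothing to $h(A)$. In every other class, each point of $A$ belongs to $\partial A$. Therefore
\[
h(A)^2\le\Big(\sum_{y\in\partial A}|h(y)|\Big)^2\le B(\nu)\sum_{y\in\partial A}\frac{h(y)^2}{I(\nu(y))}\le I(\nu(A))\sum_{y\in\partial A}\frac{h(y)^2}{I(\nu(y))}.
\]
As $I''=-1/I$, this gives
\[
\psi''(0)=\frac{h(A)^2}{I(\nu(A))}-\sum_{y\in\partial A}\frac{h(y)^2}{I(\nu(y))}\le0.
\]
Thus $\Psi(\pi)\ge0$, which is (\ref{iso}).

For (\ref{lsi}) we may assume by continuity that $f>0$. Take
\[
\Psi(\nu)=4\sum_y\nabla f(y)^2\,\nu(y)\log\frac1{\nu(y)}-\nu(f^2\log f^2)+\nu(f^2)\log\nu(f^2).
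\]
Subtracting from $f^2$ its minimum over each class does not change $h(f^2)$, and leaves a function lying between $0$ and $2f\nabla f$. Hence
\[
h(f^2)^2\le\Big(2\sum_y|h(y)|f(y)\nabla f(y)\Big)^2\le4\nu(f^2)\sum_y\nabla f(y)^2\frac{h(y)^2}{\nu(y)},
\]
and $\psi(\tau)=\Psi(\nu+\tau h)$ satisfies
\[
\psi''(0)=\frac{h(f^2)^2}{\nu(f^2)}-4\sum_y\nabla f(y)^2\frac{h(y)^2}{\nu(y)}\le0.
\]
Again $\Psi(\pi)\ge0$, which is (\ref{lsi}). \qed

\section{Proof of Theorem \ref{thm-sharp}}

The inputs are $N=Dm$ fair bits, divided into $m$ blocks of size $D$, where $D$ is fixed and $m\to\infty$. Write $|x|$ for Hamming weight and $y(x)$ for the vector of labels. Suppose that for some $a,\delta>0$ not depending on $m$,
\begin{equation}\label{expand}
d_c(y(x),y(x'))\ge\min\{a|x-x'|,\ \delta m\}\quad\mbox{for all $x,x'\in\{0,1\}^N$.}
\end{equation}
Let $G(x)$ be $a\sum_i(x_i-1/2)$, truncated to the interval $[-\delta m/2,\delta m/2]$. Then $|G(x)-G(x')|\le d_c(y(x),y(x'))$, so $F(y)=\min_x\{G(x)+d_c(y,y(x))\}$ satisfies (\ref{bd}) and $F(y(x))=G(x)$. The truncation acts with probability exponentially small in $m$, and therefore
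\begin{equation}\label{varlow}
\Var F(Y)\sim a^2Dm/4\quad\mbox{as $m\to\infty$.}
\end{equation}
We obtain (\ref{expand}) from two standard expansion properties of sparse random structures, of the kind used by \cite{ss}.

\emph{Parity checks.} For $r\ge3$ there is $\epsilon=\epsilon(r,D)>0$ and, for every $m$, an $m\times N$ matrix $\Gamma$ over $\mathbb{F}_2$ with at most $r$ ones in each column, such that $|\Gamma x|\ge r|x|/6$ whenever $|x|\le\epsilon m$. To see this, let each column be the sum of $r$ independent uniformly chosen unit vectors. Among the $rs$ choices made by a given set of $s\le m/r$ columns, each repeats an earlier one with conditional probability at most $rs/m$. If there are fewer than $5rs/12$ repeats, then at least $rs/6$ rows are chosen exactly once. The probability that some set of $s$ columns has $5rs/12$ or more repeats is at most
\[
\binom{Dm}s2^{rs}\Big(\frac{rs}m\Big)^{5s/4}\le\Big(eD2^rr^{5/4}(s/m)^{1/4}\Big)^s.
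\]
For small $\epsilon$ this is at most $3^{-s}$ when $1\le s\le\epsilon m$, and these bounds sum to less than one.

\emph{A second partition.} There is $\epsilon=\epsilon(D)>0$ and, for every $m$, a second division of the inputs into $m$ blocks of size $D$, such that any $s\le\epsilon m$ of the $2m$ blocks cover at most $2s$ inputs twice. Indeed, for a uniformly random second division, the probability that this fails for a given $s\ge1$ is at most
\[
\binom{2m}s\binom{sD}{2s}\Big(\frac sm\Big)^{2s}\le\Big(\frac{e^3D^2s}{2m}\Big)^s,
\]
which is again at most $3^{-s}$ for small $\epsilon$.

For (i) let $D=\lfloor\log_2q\rfloor$, so that one label can record the contents of a block. When $k\in\{2,3\}$, let $n=2m$ labels record the blocks of both divisions. This family is read-$2$, and (\ref{expand}) holds with $a=1/2$ and $\delta=\epsilon$. When $k\ge4$, let $m$ labels record the original blocks and let $m$ more be the coordinates of $\Gamma x$, with $r=k-1$. If $|x-x'|\le\epsilon m$ then at least $r|x-x'|/6$ parities differ, and otherwise at least $\epsilon m/D$ blocks differ. So (\ref{expand}) holds with $a=r/6$ and $\delta=\epsilon/D$. In both cases (\ref{varlow}) gives the claim.

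For $k<6$, (ii) follows from the same examples with $q=2$, in which $m/2\le\mu\le n$. For $k\ge6$ let $r=\lfloor k/2\rfloor$ and $D=\lfloor\log_2(k/2)\rfloor$. Take as labels the coordinates of $\Gamma x$ and, for each block, the $2^D$ indicators of its possible contents. Each input is read at most $r+2^D\le k$ times, and $m\le\mu\le2m$. As before (\ref{expand}) holds with $a=r/6$, and (\ref{varlow}) gives the claim.

For (iii) let $r=3$ and let $D$ be arbitrary. Take as labels the $m$ coordinates of $\Gamma x$, with weight one, and the $Dm$ inputs themselves, with weight $D^{-1/2}$. This family is read-$4$, and $\sum_vc_v^2=2m$. Inequality (\ref{expand}) holds with $a=1/2$ and $\delta=\epsilon D^{-1/2}$. By (\ref{varlow}) the ratio $\Var F(Y)/\sum_vc_v^2$ tends to $D/32$, which can be made arbitrarily large. \qed

\begin{thebibliography}{99}

\bibitem[Barbour et~al.(2018)]{brw}
A.D. Barbour, N.~Ross, and Y.~Wen.
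\newblock Central moment inequalities using Stein's method.
\newblock arXiv:1802.10225, 2018.

\bibitem[Barthe and Maurey(2000)]{bm}
F.~Barthe and B.~Maurey.
\newblock Some remarks on isoperimetry of Gaussian type.
\newblock \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:419--434, 2000.

\bibitem[Bartroff et~al.(2018)]{bgi}
J.~Bartroff, L.~Goldstein, and \"U.~I\c{s}lak.
\newblock Bounded size biased couplings, log concave distributions and concentration of measure for occupancy models.
\newblock \emph{Bernoulli}, 24:3283--3317, 2018.

\bibitem[Bobkov(1997)]{bobkov}
S.G. Bobkov.
\newblock An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space.
\newblock \emph{Ann. Probab.}, 25:206--214, 1997.

\bibitem[Burkholder(1984)]{burkholder}
D.L. Burkholder.
\newblock Boundary value problems and sharp inequalities for martingale transforms.
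\newblock \emph{Ann. Probab.}, 12:647--702, 1984.

\bibitem[Cook et~al.(2018)]{cgj}
N.~Cook, L.~Goldstein, and T.~Johnson.
\newblock Size biased couplings and the spectral gap for random regular graphs.
\newblock \emph{Ann. Probab.}, 46:72--125, 2018.

\bibitem[Eldan(2020)]{eldan}
R.~Eldan.
\newblock Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation.
\newblock \emph{Probab. Th. Rel. Fields}, 176:737--755, 2020.

\bibitem[Finner(1992)]{finner}
H.~Finner.
\newblock A generalization of H\"older's inequality and some probability inequalities.
\newblock \emph{Ann. Probab.}, 20:1893--1901, 1992.

\bibitem[Gavinsky et~al.(2015)]{glss}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan.
\newblock A tail bound for read-$k$ families of functions.
\newblock \emph{Random Structures Algorithms}, 47:99--108, 2015.

\bibitem[Ghosh et~al.(2011)]{ggr}
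S.~Ghosh, L.~Goldstein, and M.~Rai\v{c}.
\newblock Concentration of measure for the number of isolated vertices in the Erd\H{o}s-R\'enyi random graph by size bias couplings.
\newblock \emph{Statist. Probab. Lett.}, 81:1565--1570, 2011.

\bibitem[Harper(1966)]{harper}
L.H. Harper.
\newblock Optimal numberings and isoperimetric problems on graphs.
\newblock \emph{J. Combinatorial Theory}, 1:385--393, 1966.

\bibitem[Harris(1960)]{harris}
T.E. Harris.
\newblock A lower bound for the critical probability in a certain percolation process.
\newblock \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Neyman(2013)]{neyman}
A.~Neyman.
\newblock The maximal variation of martingales of probabilities and repeated games with incomplete information.
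\newblock \emph{J. Theoret. Probab.}, 26:557--567, 2013.

\bibitem[Paulin(2012)]{paulin}
D.~Paulin.
\newblock Concentration inequalities in locally dependent spaces.
\newblock arXiv:1212.2013, 2012.

\bibitem[Saks et~al.(2026)]{ssv}
M.~Saks, A.~Srinivasan, and R.~Valieva.
\newblock Concentration from product moments via an additional element of randomness.
\newblock arXiv:2608.04125, 2026.

\bibitem[Sipser and Spielman(1996)]{ss}
M.~Sipser and D.A. Spielman.
\newblock Expander codes.
\newblock \emph{IEEE Trans. Inform. Theory}, 42:1710--1722, 1996.

\bibitem[Warnke(2016)]{warnke}
L.~Warnke.
\newblock On the method of typical bounded differences.
\newblock \emph{Combin. Probab. Comput.}, 25:269--299, 2016.

\bibitem[Zhang(2021)]{zhang}
R.-R. Zhang.
\newblock When Janson meets McDiarmid: bounded difference inequalities under graph-dependence.
\newblock arXiv:2110.05374, 2021.

\end{thebibliography}
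\end{document}
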